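# Temporal Conjunctive Query Answering Beyond DL-Lite: Frontier-Linear Rules and a Decidable Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal conjunctive queries (TCQs) combine conjunctive queries by means of negation and the operators of linear temporal logic. They are answered over a sequence of databases and an atemporal ontology, some of whose predicates may be rigid. Borgwardt and Thost proved that TCQ entailment in $\textit{DL-Lite}^{\mathcal H}_{horn}$ is ALogTime-complete in data complexity and PSpace-complete in combined complexity.

We extend the ALogTime bound to equality-free existential rules of any arity in which every body atom contains all frontier variables. The PSpace bound extends as well if the number of head variables is bounded. Every other existential rule yields coNP-hard data complexity after a renaming of its predicate occurrences. Assuming that the data may use all predicates, we then show that each single query in this class is in AC⁰, in ACC⁰ but not in AC⁰, or NC¹-complete. This classification and first-order rewritability are decidable, and ExpSpace-complete for a bounded number of head variables. We also determine which sets of temporal operators guarantee first-order rewritability, and prove coNP data complexity for disjunctive frontier-guarded rules.

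## 1 Introduction

An ontology lets a query refer to facts that are not stored but follow from the data. Consider a manufacturer that records shipments and certificates every day, and uses the rule
$$\mathsf{Ships}(x,y,z)\land\mathsf{Certifies}(u,x,y)\to\mathsf{Approved}(x,y).$$
It says that a supplier $x$ is approved for a part $y$ if it ships $y$ to some plant while holding a certificate. Shipments and certificates vary from day to day. Approval is modeled as *rigid*, that is, independent of time. The query
$$\mathsf{Running}(p)\ \mathcal S\ \exists x,y.\big(\mathsf{Ships}(x,y,p)\land\mathsf{Approved}(x,y)\big)$$
asks whether the plant $p$ has been running since an approved delivery.

This is a *temporal conjunctive query* (TCQ) [5]: a formula of linear temporal logic (LTL) with conjunctive queries (CQs) in place of propositions. TCQs allow unrestricted negation under the open-world assumption. A countermodel therefore has to choose which CQs hold at each time point, and rigid predicates make these choices depend on each other. We study when this dependence is harmless, and how hard a given query then is.

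### 1.1 Related Work

Baader, Borgwardt and Lippmann [5] split TCQ satisfiability into an LTL problem and a problem about atemporal models that agree on the rigid names. The closest work to ours is by Borgwardt and Thost [13]. For $\textit{DL-Lite}^{\mathcal H}_{horn}$ with rigid roles, they prove ALogTime-completeness in data complexity and PSpace-completeness in combined complexity. For $\mathcal{ALCHI}$, they obtain coNP data complexity (see also [22]). They suggest investigating extensions of $\textit{DL-Lite}^{\mathcal H}_{horn}$, and restrictions of the temporal operators that give first-order rewritability. We address both questions. Extensions need care, since rigid concepts already cause coNP-hardness in $\mathcal{EL}$ [12]. Earlier rewritability results concern queries without negation [11] or with epistemic negation [3, 4].

The complexity of single queries has been classified for propositional LTL ontologies by Kurucz et al. [17]. They apply the AC⁰/ACC⁰/NC¹ trichotomy for regular languages [8, 9] and show that deciding rewritability is ExpSpace-complete. In their setting the data is a word from the outset. With individuals and relations, such questions can become undecidable, as they do for linear monadic datalog with eventuality operators [2].

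Several of our tools come from elsewhere. Guessing a polynomial amount of information about rigid consequences is the idea behind the PSpace bound in [13]. Describing an individual by the set of types it has over time is from [13, 22]. Lemma 4.1 uses linearization, a technique developed for guarded rules [1, 16]. Testing the algebraic criteria on the fly, including the test for solvability, follows [17].

### 1.2 Contributions

We call an existential rule *frontier-linear* if each body atom contains all variables shared by the body and the head. The rule above is an example. The class contains $\textit{DL-Lite}^{\mathcal H}_{horn}$, role conjunctions, the linear and multi-linear rules of [14], and negative constraints with arbitrary bodies. The *width* of a rule is its number of head variables.

Table 1 summarizes the results. All of them allow rigid predicates of any arity. Rules are equality-free, and the data may use every predicate.

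| | Borgwardt and Thost [13] | This article |
|---|---|---|
| PSpace, combined | $\textit{DL-Lite}^{\mathcal H}_{horn}$ | frontier-linear rules of bounded width (Thm. 4.3) |
| ALogTime, data | $\textit{DL-Lite}^{\mathcal H}_{horn}$ | all frontier-linear rules (Thm. 6.2) |
| Other rule shapes | not considered | coNP-hard after renaming predicates (Thm. 7.1) |
| Single queries | some are ALogTime-hard | trichotomy for frontier-linear rules (Thm. 6.2) |
| Rewritable operator sets | left open | all determined, for frontier-linear rules (Thm. 6.3) |
| Deciding rewritability | not considered | decidable for frontier-linear rules, ExpSpace-complete for bounded width (Thm. 6.4) |
| coNP, data | $\mathcal{ALCHI}$ | disjunctive frontier-guarded rules (Thm. 7.2) |

*Table 1. Results on TCQ entailment.*

The main result is Theorem 6.2. We show that the data at each time point can be summarized by one of finitely many first-order definable *types*, and that entailment is a regular property of the word of types. Conversely, once the type of the time points after the data is fixed, every word over the types that can accompany it comes from some data. A query is therefore exactly as hard as a finite family of regular languages.

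Section 2 contains the preliminaries. Section 3 characterizes entailment by types, and Section 4 derives the combined complexity. Section 5 shows how to define and realize types, which gives the data complexity results of Section 6. Section 7 treats other rules.

## 2 Preliminaries

### 2.1 Frontier-Linear Rules

Each predicate has an arity, possibly zero, and is either *rigid* or *flexible*. *Terms* are individual names and nulls. An *interpretation* is a set of facts over terms, and an *ABox* is a finite set of facts over names. We write $I\to J$ if there is a homomorphism from $I$ to $J$ that fixes all names. A *CQ* is a finite set of atoms whose variables are read existentially.

A *rule* $\rho$ has the form $\beta_\rho(\bar x,\bar y)\to\exists\bar z.\,\eta_\rho(\bar x,\bar z)$. Its body $\beta_\rho$ and head $\eta_\rho$ are finite sets of atoms over variables and names. Its *frontier* $\bar x$ consists of the variables occurring in both. We write $\beta_\rho[\bar a]$ and $\eta_\rho[\bar a]$ for the CQs obtained by substituting a tuple $\bar a$ for $\bar x$. An interpretation satisfies $\rho$ *on $\bar a$* if it satisfies $\beta_\rho[\bar a]\to\eta_\rho[\bar a]$. An *ontology* $\mathcal O$ is a finite set of rules, and its models satisfy all its rules on all tuples.

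**Definition 2.1.** A rule is *frontier-linear* if every body atom contains every frontier variable. An ontology is frontier-linear if all its rules are. Its *width* is the largest number of variables in a head.

Ontologies are frontier-linear until the end of Section 6. We use this assumption through the following observation.

> $(\star)$ If a term $d$ occurs in $\bar a$, then every fact used by a match of $\beta_\rho[\bar a]$ contains $d$.

### 2.2 Temporal Conjunctive Queries

A *temporal structure* is a sequence $\mathfrak J=(J_i)_{i\ge0}$ of interpretations with the same rigid facts. Adding a rigid fact at one time point always means adding it at all time points. Unions are taken pointwise.

The *data* is a sequence $\mathfrak A=(\mathcal A_0,\dots,\mathcal A_n)$ of ABoxes, and we set $\mathcal A_i=\emptyset$ for $i>n$. A temporal structure is a model of $\mathcal O$ if every $J_i$ is. It is a model of $\langle\mathcal O,\mathfrak A\rangle$ if moreover $\mathcal A_i\subseteq J_i$ for all $i$.

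*TCQs* are built from CQs with Boolean connectives and the operators $\bigcirc_F$ (next), $\bigcirc_P$ (previous), $\mathcal U$ (until) and $\mathcal S$ (since). The semantics is the usual non-strict one, with $\bigcirc_P\Psi$ false at time $0$. We abbreviate $\Diamond_F\Psi=\mathit{true}\,\mathcal U\,\Psi$ and $\Diamond_P\Psi=\mathit{true}\,\mathcal S\,\Psi$, with duals $\Box_F,\Box_P$. A TCQ $\Phi$ is *entailed* by $\langle\mathcal O,\mathfrak A\rangle$ if it holds at time $n$ in every model.

An *ontology-mediated query* (OMQ) is a pair $Q=(\mathcal O,\Phi)$. Its complexity is that of deciding entailment given $\mathfrak A$, which may use all predicates of $Q$. We denote by $C$ the set of names in $Q$ and by $\mathcal Q$ the set of CQs in $\Phi$. A *world* is a subset of $\mathcal Q$.

The setting of [13] is a special case of width at most two. Concept and role inclusions of $\textit{DL-Lite}^{\mathcal H}_{horn}$ are frontier-linear as they stand. The remaining features are expressed as follows.

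- We treat $\bot$ as a rigid nullary predicate and replace $\Phi$ by $\Phi\lor\bot$.
- Assertions $\exists R(a)$, $\lnot B(a)$ and $\lnot R(a,b)$ become facts over fresh flexible predicates. These come with rules such as $N_{\exists R}(x)\to\exists y.R(x,y)$ and $N_{\lnot R}(x,y)\land R(x,y)\to\bot$.
- We treat $\top$ as a rigid unary predicate. Rules make it non-empty, and true of the names in $C$ and of all arguments of facts.

ABoxes can also be translated back fact by fact, by dropping $\top$-facts and replacing $\bot$ by two contradictory assertions. Our classification therefore applies to the queries of [13].

### 2.3 Automata and Rewritability

The standard LTL tableau [18, 23] gives a Büchi automaton $\mathfrak B$ that reads sequences of worlds in which positions may be marked. It accepts if exactly one position is marked and $\Phi$, read propositionally, is false there. Its states have polynomial size, and its transitions can be checked in polynomial space.

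As in [13], $\mathsf{TDB}(\mathfrak A)$ is a two-sorted structure. Its individuals are the names in $\mathfrak A$ and $C$, its time points are $0,\dots,n$, and $P(\bar a,i)$ holds iff $P(\bar a)\in\mathcal A_i$. We use three logics:

- FO(<) is first-order logic with the order on time points.
- FO(<,≡) adds the predicates $t\equiv0\pmod k$.
- FO(<,MOD) adds quantifiers that count time points modulo $k$. It subsumes FO(<,≡).

An OMQ is *$\mathcal L$-rewritable* if some $\mathcal L$-sentence holds in $\mathsf{TDB}(\mathfrak A)$ exactly when $\langle\mathcal O,\mathfrak A\rangle$ entails $\Phi$.

**Fact 2.2** ([8, 9, 20]; see also [17]). *Let $L\subseteq\Theta^*$ be regular, with syntactic morphism $\mu$.*

1. *$L$ is FO(<)-definable iff $\mu(\Theta^*)$ contains no non-trivial group.*
2. *$L$ is in AC⁰ iff it is FO(<,≡)-definable iff no set $\mu(\Theta^t)$ contains a non-trivial group.*
3. *$L$ is FO(<,MOD)-definable iff all groups in $\mu(\Theta^*)$ are solvable. Otherwise, $L$ is NC¹-complete under AC⁰ reductions.*

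Sentences of FO(<,≡) can be evaluated in AC⁰, and those of FO(<,MOD) in ACC⁰. The class ALogTime, which is uniform NC¹, contains the regular languages and is closed under first-order reductions [10].

## 3 Characterizing Entailment for Frontier-Linear Rules

We fix $Q=(\mathcal O,\Phi)$ and $\mathfrak A$. We will assemble countermodels from one part generated by the data and further parts generated by single CQs. In all unions of such parts, the nulls of different summands are renamed apart.

### 3.1 Closures of CQs

A *trigger* $(\rho,\bar a,i)$ is *applicable* in $\mathfrak J$ if $J_i\models\beta_\rho[\bar a]$. *Firing* it adds $\eta_\rho[\bar a]$ at time $i$, with each variable $z$ replaced by a null called $(z,\rho,\bar a,i)$.

For a CQ $g$, we define the temporal structure $T(g,j)$ as follows. Start with $g$ at time $j$, viewing its variables as nulls. Then exhaustively fire the applicable triggers *whose tuple contains a null*. We put
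$$g^+=T(g,0)_0,\qquad g^-=T(g,0)_1 .$$
Thus $g^+$ is what $g$ contributes at a time point where it is made true, and $g^-$ is what it contributes elsewhere.

**Lemma 3.1.**

*(a) All names in $T(g,j)$ occur in $g$ or $\mathcal O$. Each $T(g,j)_i$ satisfies all rules on all tuples that contain a null.*

*(b) Up to renaming of nulls, $T(g,j)_i$ is $g^+$ if $i=j$, and $g^-$ otherwise. Moreover, $g^-\to g^+$.*

*(c) If $\mathfrak J$ is a model of $\mathcal O$ and $J_j\models g$, then $g^+\to J_j$, and $g^-\to J_i$ for all $i$.*

*Proof.* Part (a) holds by construction.

For (b), let $f\colon\mathbb N\to\mathbb N$. Let $f$ fix the names and the variables of $g$, and send the null $(z,\rho,\bar a,i)$ to $(z,\rho,f(\bar a),f(i))$. Since nulls go to nulls, induction on the firings shows that $f$ maps $T(g,j)_i$ into $T(g,f(j))_{f(i)}$. Permutations give the first claim, and the constant map $0$ gives the second.

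For (c), extend the match of $g$ along the firings, choosing witnesses for the heads in $\mathfrak J$. Rigid facts hold in all $J_i$, so this maps $T(g,j)_i$ into $J_i$ for every $i$. Now apply (b). ∎

### 3.2 The Canonical Model

For a set $F$ of triggers whose tuples consist of names, let
$$\mathfrak U(F)=\mathfrak A\ \cup\bigcup_{(\rho,\bar a,j)\in F}T(\eta_\rho[\bar a],j).$$
Let $F^*$ be the least set $F$ that contains every such trigger applicable in $\mathfrak U(F)$. The *canonical model* is $\mathfrak U=(U_i)_{i\ge0}=\mathfrak U(F^*)$.

**Lemma 3.2.** *$\mathfrak U$ is a model of $\langle\mathcal O,\mathfrak A\rangle$, and $U_i\to J_i$ for every model $\mathfrak J$ and every $i$.*

*Proof.* The rules hold on tuples of names by the choice of $F^*$. If a tuple contains a null, then by $(\star)$ each match of the body lies in the summand of that null, and Lemma 3.1(a) applies. The homomorphisms are obtained by induction on the construction of $F^*$, using Lemma 3.1(c). ∎

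For computations, we describe $F^*$ by derivations. There are *timed judgements* $\langle\rho,\bar a,i\rangle$ and *untimed judgements* $\langle\rho,\bar a\rangle$, where $\bar a$ consists of names from $\mathfrak A$ and $C$. For a set $D$ of judgements, let $V_i(D)$ be the union of

- $\mathcal A_i$ and all rigid facts of $\mathfrak A$,
- $\eta_\rho[\bar a]^+$ for all $\langle\rho,\bar a,i\rangle\in D$, and
- $\eta_\rho[\bar a]^-$ for all $\langle\rho,\bar a\rangle\in D$.

There are two derivation steps.

- **(D1)** $\langle\rho,\bar a\rangle$ follows from $\langle\rho,\bar a,i\rangle$, for any $i$.
- **(D2)** $\langle\rho,\bar a,i\rangle$ follows from $D$ if $V_i(D)\models\beta_\rho[\bar a]$.

If $D$ consists of $F$ and its consequences under (D1), then $V_i(D)$ and $\mathfrak U(F)_i$ are homomorphically equivalent by Lemma 3.1(b). So, for the set $D^*$ of derivable judgements, $V_i(D^*)$ is homomorphically equivalent to $U_i$. The two steps treat all $i>n$ alike. It thus suffices to consider $i\le n+1$.

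### 3.3 Types

A *piece* is a CQ obtained from a CQ in $\mathcal Q$ or from a rule body by replacing some variables by names in $C$ and then selecting some of the atoms. The set $\mathcal P$ of pieces has at most exponential size and is closed under both operations. The *type* of an interpretation is
$$\mathrm{tp}(I)=\{p\in\mathcal P\mid I\models p\}.$$
The *types of $\mathfrak A$* are $\tau_i=\mathrm{tp}(U_i)$. By Lemma 3.2, $\tau_i$ consists of the pieces that hold at time $i$ in every model. All $\tau_i$ with $i>n$ are equal, and we call their value $\gamma$ the *tail type* of $\mathfrak A$.

**Lemma 3.3.** *Let $(I_k)_k$ be interpretations, any two of which share only terms from $C$.*

*(a) If $\mathrm{tp}(I_k)\subseteq\mathrm{tp}(J)$ for all $k$, then $\mathrm{tp}(\bigcup_kI_k)\subseteq\mathrm{tp}(J)$.*

*(b) If every $I_k$ is a model of $\mathcal O$ with $\mathrm{tp}(I_k)\subseteq\mathrm{tp}(I_0)$, then $\bigcup_kI_k$ is a model of $\mathcal O$ of type $\mathrm{tp}(I_0)$.*

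*Proof.* (a) Consider a match of a piece $p$ in the union. Replace each variable that is mapped into $C$ by its image, and assign each atom to a summand containing its image. This splits $p$ into pieces $p_k\in\mathrm{tp}(I_k)$ without common variables. Each $p_k$ has a match in $J$, and these matches combine to a match of $p$.

(b) The type is given by (a). For a tuple $\bar c$ over $C$, the CQ $\beta_\rho[\bar c]$ is a piece. If it holds in the union, then it holds in $I_0$, and so does $\eta_\rho[\bar c]$. Any other tuple contains a term that occurs in at most one summand. By $(\star)$, every match of the body lies in that summand, which then satisfies the head. ∎

### 3.4 Admissible Sets

The parts of a model interact only through the CQs of $\Phi$ and through rule applications on tuples over $C$. We collect the corresponding CQs in
$$\mathcal G=\mathcal Q\cup\{\eta_\rho[\bar c]\mid\rho\in\mathcal O,\ \bar c\text{ a tuple over }C\}.$$
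For bounded width, $\mathcal G$ has polynomial size.

**Definition 3.4.** Let $Y\subseteq X\subseteq\mathcal G$, let $I$ be an interpretation, and put
$$S(I,X,Y)=I\cup\bigcup_{g\in Y}g^+\cup\bigcup_{g\in X}g^- .$$
The set $Y$ is *$X$-admissible* for $I$ if the following hold.

- **(A1)** Every $q\in\mathcal Q$ that holds in $S(I,X,Y)$ belongs to $Y$.
- **(A2)** If $\bar c$ is a tuple over $C$ and $\beta_\rho[\bar c]$ holds in $S(I,X,Y)$, then $\eta_\rho[\bar c]\in Y$.

In this case, the world $Y\cap\mathcal Q$ is *$X$-allowed* for $I$.

The summands of $S(I,X,Y)$ share only names from $C$. By Lemma 3.3(a), its type therefore depends on $I$ only through $\mathrm{tp}(I)$. We may thus speak of the worlds that are $X$-allowed for a type.

**Lemma 3.5.** *$\langle\mathcal O,\mathfrak A\rangle$ does not entail $\Phi$ iff there are $X\subseteq\mathcal G$ and a sequence of worlds $(W_i)_{i\ge0}$ that falsifies $\Phi$ at $n$, such that each $W_i$ is $X$-allowed for $\tau_i$.*

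*Proof.* (⇒) Given a countermodel $\mathfrak J$, let $Y_i=\{g\in\mathcal G\mid J_i\models g\}$ and $X=\bigcup_iY_i$. Lemmas 3.1(c) and 3.2 give $S(U_i,X,Y_i)\to J_i$. Since $J_i$ is a model of $\mathcal O$, conditions (A1) and (A2) follow. Take $W_i=Y_i\cap\mathcal Q$.

(⇐) Choose $X$-admissible sets $Y_i$ for $U_i$ with $W_i=Y_i\cap\mathcal Q$, and let
$$\mathfrak J=\mathfrak U\cup\bigcup_{j\ge0}\ \bigcup_{g\in Y_j}T(g,j).$$
Then $J_i$ contains $\mathcal A_i$ and satisfies all CQs in $Y_i$. By Lemma 3.1(b), $J_i\to S(U_i,X,Y_i)$. Hence (A1) shows that the CQs of $\mathcal Q$ true in $J_i$ are exactly those in $W_i$. Likewise, (A2) shows that $J_i$ satisfies all rules on tuples over $C$.

Now let a tuple contain a term $d\notin C$. This term occurs in at most one summand, and by $(\star)$ every match of the body lies there. If the summand is $\mathfrak U$, the head holds by Lemma 3.2. Otherwise $d$ is a null, and the head holds by Lemma 3.1(a). So $\mathfrak J$ is a countermodel. ∎

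## 4 Combined Complexity

We fix a bound $w$ on the width. To apply Lemma 3.5, we have to evaluate CQs in the possibly infinite interpretations $g^+$ and $g^-$. We use the known result that CQ entailment from an ABox and *linear* rules, which have a single body atom, is in PSpace for unbounded arity [14].

**Lemma 4.1.** *Given $\mathcal O$ of width at most $w$ and CQs $g$ and $p$, one can decide in polynomial space whether $g^+\models p$ and whether $g^-\models p$.*

*Proof.* We first remove time. Suppose that, in constructing $T(g,0)$, we fire only triggers at times $0$ and $1$. This changes $g^+$ and $g^-$ only up to homomorphic equivalence, by the argument for Lemma 3.1(b) with $f(0)=0$ and $f(i)=1$ for $i>0$. Two time points can be simulated by two copies of each flexible predicate and each rule. It therefore suffices to evaluate CQs in the atemporal closure $\mathrm{cl}(g)$ of $g$ under the triggers whose tuple contains a null.

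Let $N$ be the set of names in $\mathcal O$, and take $w$ fresh names as *placeholders*. A *template* is $g$ or a CQ $\eta_\rho[\bar b]$, where $\bar b$ consists of placeholders and names in $N$. We view the variables of a template as nulls. A *call* of a template $t$ is a triple $(t,\rho,\bar b)$, where $\bar b$ consists of terms of $t$ and names in $N$ and contains a null of $t$. Replacing the terms of $\bar b$ outside $N$ injectively by placeholders turns $\eta_\rho[\bar b]$ into a template, the *target* of the call. There are polynomially many templates and calls.

A set $K$ of calls defines a tree of templates $\mathrm{Unf}_K(t)$, which we identify with the union of its nodes. Its root is $t$. For each call of $t$ in $K$, with target $t'$, the root has a subtree $\mathrm{Unf}_K(t')$. In this subtree the nulls are fresh, and the placeholders are replaced by the terms they stand for.

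This tree is generated by polynomially many linear rules. Introduce a predicate $H_t$ whose arguments are the terms of $t$ and the names in $N$. Use rules from $H_t$ to each atom of $t$, and a rule from $H_t$ to $H_{t'}$ for each call in $K$, with the nulls of $t'$ existentially quantified. Apart from the $H$-facts, $\mathrm{Unf}_K(t)$ is the chase of one $H_t$-fact. Hence CQs, which may mention the terms of $t$, can be evaluated in it in polynomial space.

Start with $K=\emptyset$, and repeatedly add any call $(t,\rho,\bar b)$ with $\mathrm{Unf}_K(t)\models\beta_\rho[\bar b]$. This ends after polynomially many rounds. We claim that $\mathrm{Unf}_K(t)$ then equals $\mathrm{cl}(t)$ for every template $t$, up to the names of nulls.

The inclusion $\mathrm{Unf}_K(t)\subseteq\mathrm{cl}(t)$ is an invariant. Indeed, it ensures that each added call is fired in $\mathrm{cl}(t)$. The closure of the target, with its placeholders replaced, is then contained in $\mathrm{cl}(t)$ as well. Induction on the depth of nodes restores the inclusion.

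For the converse, let $\beta_\rho[\bar a]$ hold in the final tree, where $\bar a$ contains a null. Let $u$ be a deepest node that introduces a null of $\bar a$. That null occurs only in the subtree of $u$, so by $(\star)$ the whole match lies in this subtree. Every term of $\bar a$ occurs in the match, and none is introduced strictly below $u$. Hence each is a term of $u$ or a name in $N$. So $(\rho,\bar a)$ is a copy of a call of the template at $u$, and this call has been added to $K$. The tree is thus closed under the required firings. ∎

**Lemma 4.2.** *For width at most $w$, the following can be decided in space polynomial in the size of $Q$ and $\mathfrak A$: whether a given piece belongs to $\tau_i$, and whether a given world is $X$-allowed for $\tau_i$.*

*Proof.* Consider a union of an ABox and polynomially many interpretations $g^\pm$. A CQ holds in it iff, after replacing some variables by names, its atoms can be divided into variable-disjoint parts that each hold in one summand. By Lemma 4.1, this can be tested in polynomial space.

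There are polynomially many judgements with $i\le n+1$, so we can compute $D^*$ by iterating (D1) and (D2). Both questions then reduce to tests of the above kind on $V_i(D^*)$ and $S(V_i(D^*),X,Y)$, where $Y$ ranges over the subsets of $X$. ∎

**Theorem 4.3.** *For frontier-linear ontologies of bounded width, TCQ entailment is PSpace-complete in combined complexity, even with rigid predicates.*

*Proof.* We test the condition of Lemma 3.5. Guess $X$, and simulate $\mathfrak B$ on guessed worlds $W_0,\dots,W_n$, marking position $n$. Then search for a reachable accepting cycle, using unmarked worlds that are $X$-allowed for $\gamma$. Each world is checked by Lemma 4.2, and only constantly many states are stored. Savitch's theorem gives membership in PSpace. Hardness is inherited from LTL [18]. ∎

These procedures also terminate when the width is unbounded.

## 5 First-Order Rewriting of Types

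We now allow any width $w$. We show that the types of the data are first-order definable, and then construct data with prescribed types.

### 5.1 From Data to Types

Let $\ell\ge2$ bound the number of atoms in a piece, and put
$$m=|\mathcal O|\,(w+|C|+1)^w,\qquad b=\ell^{\,(w+1)(m+1)^2+1}.$$
For bounded width, $b$ is at most exponential in the size of $Q$.

**Lemma 5.1.** *If $p\in\tau_i$, then this remains true after deleting all but at most $b$ suitably chosen time-stamped facts from $\mathfrak A$.*

*Proof.* Consider a smallest derivation tree for $V_i(D^*)\models p$. Its root is $p$, and its other nodes are judgements and data facts. The root and each step (D2) need at most one premise per atom, namely one that supplies the image of that atom. Thus every node has at most $\ell$ children. By minimality, no judgement repeats on a branch.

Call the set of names outside $C$ in the tuple of a judgement its *support*. Step (D1) preserves the support. In a step (D2), each premise supplies a fact containing the support of the conclusion, by $(\star)$. By Lemma 3.1(a), the support of a premise judgement therefore includes that of the conclusion. Supports have at most $w$ elements. So the judgements on a branch form at most $w+1$ segments of constant support.

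At most $m$ pairs $(\rho,\bar a)$ have a given support. A segment thus contains at most $m$ untimed judgements, which divide it into at most $m+1$ runs of timed judgements. The time point is constant within a run, so a run has length at most $m$. A segment therefore has fewer than $(m+1)^2$ nodes, and the tree has at most $b$ leaves. It remains a derivation if we keep only the data facts at its leaves. ∎

**Corollary 5.2.** *For all types $\tau$ and $\gamma$, one can compute first-order formulas $\mathsf{type}_\tau(t)$ and $\mathsf{tail}_\gamma$ which express in $\mathsf{TDB}(\mathfrak A)$ that $\tau_t=\tau$ and that the tail type is $\gamma$.*

*Proof.* Whether a set of time-stamped facts entails $p$ at a time point is monotone in the set. It is also invariant under permutations of the time points and of the names outside $C$. Up to such permutations, there are finitely many sets of at most $b$ facts with a distinguished time point. Lemma 4.2 determines those that entail $p$ there.

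By Lemma 5.1, $p\in\tau_t$ iff $\mathfrak A$ contains a copy of one of these sets, with $t$ as the distinguished point. For $p\in\gamma$, use the sets in which no fact is stamped with the distinguished point, and leave that point out. Both conditions are first-order, and the required formulas are Boolean combinations of them. ∎

### 5.2 From Types to Data

Through rigid facts, an ABox can affect the types of all other time points. To control this effect, we first show that the tail type can be produced by rigid facts alone.

**Lemma 5.3.** *Let $R$ be the set of rigid facts of $\mathfrak U$, with nulls regarded as names. Every $p\in\gamma$ follows from $\mathcal O$ and at most $b$ facts of $R$. In particular, $\gamma\subseteq\tau_i$ for all $i$.*

*Proof.* Let $I$ be the ordinary atemporal chase of $R$ with $\mathcal O$, and call the nulls it introduces *new*. Each $U_i$ is a model of $\mathcal O$ containing $R$. So there is a homomorphism from $U_i\cup I$ to $U_i$ that fixes all terms except the new nulls.

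It follows that $U_i\cup I$ satisfies the rules on tuples without new nulls. On any other tuple, every match of the body lies in $I$ by $(\star)$, and $I$ is a model of $\mathcal O$. Hence $U_i\cup I$ is a model of $\mathcal O$. Its rigid facts are those of $I$.

Setting $J_{n+1}=I$, and $J_i=U_i\cup I$ for $i\ne n+1$, therefore defines a model of $\langle\mathcal O,\mathfrak A\rangle$. Thus every $p\in\gamma$ holds in $I$, and so follows from $\mathcal O$ and a finite subset of $R$. Apply Lemma 5.1 to the data that has this subset as its only ABox. This gives the bound $b$, since entailment from rigid facts at a time point coincides with atemporal entailment. The last claim holds because $U_i$ is a model of $\mathcal O$ containing $R$. ∎

Let $\Gamma$ be the set of tail types of all possible data. For $\gamma\in\Gamma$, let $\Theta_\gamma$ be the set of types that occur among $\tau_0,\dots,\tau_n$ in some data with tail type $\gamma$.

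**Lemma 5.4.** *For each $\gamma\in\Gamma$ there are ABoxes $\mathcal A_{\gamma,\sigma}$, for $\sigma\in\Theta_\gamma$, each with at most $|\mathcal P|(\ell+b)$ facts, such that the following holds. For every word $\sigma_0\dots\sigma_n\in\Theta_\gamma^+$, the data $(\mathcal A_{\gamma,\sigma_0},\dots,\mathcal A_{\gamma,\sigma_n})$ has the types $\sigma_0,\dots,\sigma_n$ and the tail type $\gamma$.*

*Proof.* For each $\sigma\in\Theta_\gamma$, some canonical model contains an interpretation $I^\sigma$ of type $\sigma$ and, after its data, an interpretation $I^\sigma_\infty$ of type $\gamma$. These are models of $\mathcal O$ with the same rigid facts. Rename their terms outside $C$ to individual names, disjointly for different $\sigma$. Let $\mathcal A_{\gamma,\sigma}\subseteq I^\sigma$ consist of one match of each piece in $\sigma$, together with the rigid facts that Lemma 5.3 provides for the pieces in $\gamma$.

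The resulting data entails $\sigma_i$ at time $i$, and $\gamma$ at all times. To see that it entails no further pieces, let
$$J_i=I^{\sigma_i}\cup\bigcup_{\sigma\ne\sigma_i}I^\sigma_\infty\quad(i\le n),\qquad\quad J_i=\bigcup_\sigma I^\sigma_\infty\quad(i>n).$$
These interpretations have the same rigid facts and contain the data. Since $\gamma\subseteq\sigma_i$, Lemma 3.3(b) shows that they are models of $\mathcal O$, of types $\sigma_i$ and $\gamma$ respectively. ∎

## 6 Data Complexity

### 6.1 Reduction to Regular Languages

For $\gamma\in\Gamma$, let $L_\gamma$ be the set of words $\tau_0\dots\tau_n\in\Theta_\gamma^+$ for which the condition of Lemma 3.5 *fails*, taking $\tau_i=\gamma$ for $i>n$. Thus data with tail type $\gamma$ entails $\Phi$ iff its word of types belongs to $L_\gamma$.

The language $\Theta_\gamma^+\setminus L_\gamma$ is accepted by the following nondeterministic finite automaton $\mathfrak N_\gamma$. It guesses $X$ and simulates $\mathfrak B$, guessing an $X$-allowed world for each letter and marking the last one. It accepts if, from the state reached, $\mathfrak B$ accepts some sequence of unmarked worlds that are $X$-allowed for $\gamma$. Hence $L_\gamma$ is regular. For bounded width, $\mathfrak N_\gamma$ has at most exponentially many states.

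**Lemma 6.1.** *$Q$ is first-order reducible to the regular language $\bigcup_{\gamma\in\Gamma}\gamma L_\gamma$, and each $L_\gamma$ is first-order reducible to $Q$. For $\mathcal L$ among FO(<), FO(<,≡) and FO(<,MOD), the OMQ $Q$ is $\mathcal L$-rewritable iff every $L_\gamma$ is $\mathcal L$-definable.*

*Proof.* The two reductions are given by Corollary 5.2 and Lemma 5.4.

Suppose that $\psi_\gamma$ defines $L_\gamma$ for each $\gamma$. In $\bigvee_\gamma(\mathsf{tail}_\gamma\land\psi_\gamma)$, replace each atom "position $t$ carries $\tau$" by $\mathsf{type}_\tau(t)$. The result is a rewriting of $Q$.

Conversely, evaluate a rewriting of $Q$ on the data that Lemma 5.4 assigns to a word over $\Theta_\gamma$. Its individuals come from a fixed finite set. Whether an individual is present depends only on which letters occur, and whether $P(\bar a,t)$ holds depends only on the letter at $t$. Expanding the quantifiers over individuals into finite conjunctions and disjunctions gives an $\mathcal L$-definition of $L_\gamma$. ∎

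**Theorem 6.2.** *Let $Q$ be an OMQ with a frontier-linear ontology, of any width and with any rigid predicates. Then $Q$ is in ALogTime, and exactly one of the following holds.*

1. *$Q$ is FO(<,≡)-rewritable, and is in AC⁰.*
2. *$Q$ is FO(<,MOD)-rewritable, and is in ACC⁰ but not in AC⁰.*
3. *$Q$ is not FO(<,MOD)-rewritable, and is NC¹-complete under AC⁰ reductions.*

*Proof.* We combine Lemma 6.1 with Fact 2.2. Since $Q$ reduces to a regular language, it is in ALogTime. If all $L_\gamma$ are FO(<,≡)-definable, case 1 holds. If some $L_\gamma$ is not FO(<,MOD)-definable, then it is NC¹-hard, and case 3 holds. Otherwise $Q$ is FO(<,MOD)-rewritable, and some $L_\gamma$ outside AC⁰ reduces to it, so case 2 holds. ∎

### 6.2 Restricting the Temporal Operators

In lower bounds, we use *propositions*: CQs $A(a)$, with a fixed name $a$ and pairwise distinct flexible predicates $A$.

**Theorem 6.3.** *Let $\Omega\subseteq\{\bigcirc_F,\bigcirc_P,\Diamond_F,\Diamond_P,\mathcal U,\mathcal S\}$, and consider the TCQs built with Boolean connectives and operators from $\Omega$. If*
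$$\Omega\cap\{\Diamond_P,\mathcal S\}=\emptyset\qquad\text{or}\qquad\Omega\subseteq\{\Diamond_F,\Diamond_P\},$$
*then all of them are FO(<)-rewritable under every frontier-linear ontology, even with rigid predicates. Otherwise, one of them falls under case 3 of Theorem 6.2, with the empty ontology and no rigid predicates.*

*Proof.* For rewritability, fix $\gamma$ and $X$. By Lemma 6.1, it suffices to define in FO(<) the words $\tau_0\dots\tau_n$ for which some sequence of $X$-allowed worlds falsifies $\Phi$ at $n$.

Suppose that $\Diamond_P,\mathcal S\notin\Omega$, and that $\bigcirc_P$ occurs $d$ times in $\Phi$. Time points before $n-d$ do not affect the truth of $\Phi$ at $n$. So we only need to say that every letter has an allowed world, and to test the last $d+1$ letters, or the whole word if it is shorter.

Suppose that $\Omega\subseteq\{\Diamond_F,\Diamond_P\}$. Let $v_i$ be the set of $\Diamond$-subformulas true at time $i$. The pair $(W_i,v_i)$ determines the truth value of every subformula at $i$. The sequence $(v_i)$ is characterized by the fulfilment of all future eventualities and the following conditions:

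- $\Diamond_P\Psi\in v_i$ iff $(W_i,v_i)$ makes $\Psi$ true, or $i>0$ and $\Diamond_P\Psi\in v_{i-1}$.
- $\Diamond_F\Psi\in v_i$ iff $(W_i,v_i)$ makes $\Psi$ true, or $\Diamond_F\Psi\in v_{i+1}$.

Whether the requirements after time $n$ can be met depends only on $v_n$ and $v_{n+1}$. Each $\Diamond$-subformula changes its value at most once, so $v_0,\dots,v_{n+1}$ is described by boundedly many values and change points. An FO(<) sentence can guess these. It then states that each position has an allowed world that meets the two conditions and, at the last position, falsifies $\Phi$.

In all remaining cases, $\Omega$ contains $\mathcal S$, or it contains $\Diamond_P$ and one of $\bigcirc_P,\bigcirc_F,\mathcal U$. In particular, $\Box_P$ is expressible. We adapt the simulation of automata in [3, 13]. Let $G$ be the non-solvable group $S_5$. Use propositions $Z_g$ and $A_g$ for $g\in G$, and $E_0,E_1$. Encode a word $h_0\dots h_{n-1}$ over $G$ by asserting $Z_1$ at time $0$, $A_{h_i}$ at each time $i<n$, and $E_{i\bmod2}$ at each time $i\le n$. Let
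$$\Phi_G=\Box_P\Big(\lnot(E_0\land E_1)\land\bigwedge_{g,h\in G,\ e\in\{0,1\}}\mathit{step}_{g,h,e}\Big)\to Z_1 ,$$
where, depending on $\Omega$, the formula $\mathit{step}_{g,h,e}$ is one of

- $\bigcirc_P(Z_g\land A_h)\to Z_{gh}$,
- $(Z_g\land A_h)\to\bigcirc_FZ_{gh}$,
- $(Z_g\land A_h\land E_e)\to\big(E_e\ \mathcal U\ (E_{1-e}\land Z_{gh})\big)$,
- $\big(E_{1-e}\land(E_{1-e}\ \mathcal S\ (E_e\land Z_g\land A_h))\big)\to Z_{gh}$.

In each version, every model of the data and the premise of $\Phi_G$ satisfies $Z_{h_0\cdots h_{i-1}}$ at each time $i\le n$. Adding just these facts to the data gives such a model. So $\Phi_G$ is entailed iff $h_0\cdots h_{n-1}=1$. A rewriting in FO(<,MOD) would thus yield a definition of the word problem of $G$ in that logic, contradicting Fact 2.2. ∎

### 6.3 Deciding Rewritability

**Theorem 6.4.** *Let $\mathcal L$ be FO(<), FO(<,≡) or FO(<,MOD). It is decidable whether an OMQ with a frontier-linear ontology is $\mathcal L$-rewritable. For bounded width, and in particular for $\textit{DL-Lite}^{\mathcal H}_{horn}$ with rigid roles, this problem is ExpSpace-complete. Hardness holds for the empty ontology without rigid predicates.*

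*Proof. Upper bound.* We analyze the procedure for bounded width; it terminates for any width. By Lemma 6.1, it suffices to test the language of $\mathfrak N_\gamma$ against Fact 2.2, for each $\gamma$ in turn.

A type can be stored in exponential space. By Lemma 5.4, $\gamma\in\Gamma$ and $\tau\in\Theta_\gamma$ hold iff some single ABox with at most $|\mathcal P|(\ell+b)$ facts has type $\tau$ and tail type $\gamma$. We enumerate these ABoxes up to renaming and apply Lemma 4.2 to each, in exponential space. The same lemma gives the allowed worlds for $\tau$ and $\gamma$. So we can enumerate the letters of $\mathfrak N_\gamma$ and compute their transition matrices, as well as the final states.

Let $s$ be the number of states, and let $M$ be the monoid of Boolean $s\times s$ matrices generated by the letters. Membership in $M$ is tested by guessing a word letter by letter and storing only the current product. In the same way, we test whether two matrices are given by words of equal length. By Savitch's theorem, both tests take exponential space. Two matrices $u,v\in M$ represent the same element of the syntactic monoid iff $xuy$ and $xvy$ agree on acceptance for all $x,y\in M$. We check this by enumeration, and read the following equalities in the syntactic monoid.

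An element $u$ generates a group of order $k$ if $k\ge1$ is least with $u^{k+1}=u$. The identity of this group is $u^k$, and $k\le2^{s^2}$. The three criteria of Fact 2.2 fail, respectively, iff:

1. some element generates a non-trivial group;
2. some $u$ generates a non-trivial group with identity $v$, where $u$ and $v$ are given by words of equal length;
3. three elements generate non-trivial groups of pairwise coprime orders with a common identity $e$, and their product is $e$.

For item 2, note that the products $u^jv^{k-j}$ with $1\le j\le k$ exhaust the group and are given by words of equal length. Item 3 rests on Thompson's theorem [21, Cor. 3]: a finite group is non-solvable iff it has three non-identity elements of pairwise coprime orders whose product is the identity. Each item is checked with constantly many matrices and counters of $O(s^2)$ bits, and hence in exponential space.

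*Lower bound.* The following problem is ExpSpace-complete [15]. Given tiles, horizontal and vertical matching relations, a first and a last tile, and $k$ in unary, is there a tiling with $2^k$ columns and some finite number of rows?

We write a tiling row by row as a word over a set $P$ of propositions. It has one proposition per tile, $k$ bits for the column number, and a flag $\mathit{end}$ for the last cell. Let $\mathit{pre}=\lnot\bigcirc_P\Diamond_P\mathit{end}$. There is a past formula $\theta_0$ of polynomial size which says that $\mathit{end}$ occurs, and that the positions satisfying $\mathit{pre}$ encode a tiling, except possibly for vertical matching.

Vertical matching is checked with a marker proposition $K$, a standard device (cf. [19]). Let $V$ be the vertical matching relation, let $c$ range over the column bits, and put
$$\mathit{same}=\bigwedge_c\big(c\leftrightarrow\Diamond_P(K\land c)\big),$$
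$$\theta=\theta_0\land\Box_P\Big(\big(\mathit{pre}\land\mathit{same}\land\bigcirc_P(\lnot\mathit{same}\ \mathcal S\ K)\big)\to\bigvee_{(t,t')\in V}\big(\Diamond_P(K\land t)\land t'\big)\Big).$$
If $K$ holds at exactly one position, the second conjunct compares that cell with the next cell in its column. So a non-empty word begins with a tiling iff $\theta$ holds at its end for every such placement of $K$.

Introduce a twin proposition $\bar p$ for each $p\in P$, and define
$$\mathit{ok}=\Box_P\bigwedge_{p}\lnot(p\land\bar p),\qquad \mathit{gap}=\Diamond_P\bigvee_p(\lnot p\land\lnot\bar p),$$
$$\mathit{one}=\Diamond_PK\land\Box_P(K\to\lnot\bigcirc_P\Diamond_PK).$$
Take the first version of $\Phi_G$ from Theorem 6.3, over separate propositions. Let $Q=(\emptyset,\lnot\Psi)$, where
$$\Psi=\mathit{ok}\land\big(\mathit{gap}\ \lor\ (\mathit{one}\land\lnot\theta)\ \lor\ (\Box_P\lnot K\land\lnot\Phi_G)\big).$$
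Entailment fails iff facts can be added to the data so that $\Psi$ holds at $n$. If the data itself violates $\mathit{ok}$, this is impossible. If it satisfies $\mathit{ok}$ and $\mathit{gap}$, then nothing needs to be added. Otherwise, $\mathit{ok}$ prevents adding any $p$ or $\bar p$ up to time $n$, and there are three cases.

- If the data asserts $K$ at least twice, then $\Psi$ cannot be satisfied.
- If it asserts $K$ once, then $\Psi$ can be satisfied iff the data itself satisfies $\lnot\theta$.
- If it never asserts $K$, then $\Psi$ can be satisfied iff the data does not begin with a tiling or does not entail $\Phi_G$.

If there is no tiling, then $\Psi$ can always be satisfied in the last case. All other conditions are expressible in FO(<), so $Q$ is FO(<)-rewritable.

If there is a tiling, consider data without $K$ that starts with a fixed tiling, including the appropriate twins. Let it continue with the encoding of a word over $G$, with all twins asserted at these later positions. Such data entails $\lnot\Psi$ iff the product of the word is $1$. As in Theorem 6.3, $Q$ is then not FO(<,MOD)-rewritable. Since ExpSpace is closed under complement, this proves hardness for all three logics. ∎

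## 7 TCQ Entailment Beyond Frontier-Linear Rules

### 7.1 Hardness for All Other Rule Shapes

A *variant* of a rule is obtained by replacing each occurrence of a predicate by any predicate of the same arity, rigid or flexible. Frontier-linear rules are closed under variants. The next theorem shows that they are the largest such class of rules with polynomial data complexity, unless P = NP. As in the proof for $\mathcal{EL}$ [12], the reduction records the choices made at different time points in a rigid predicate.

**Theorem 7.1.** *If a rule is not frontier-linear, then there are a variant $\rho$ of it and a TCQ $\Phi$ such that $(\{\rho\},\Phi)$ is coNP-hard.*

*Proof.* Give all atoms distinct predicates, flexible in the body and rigid in the head. Let $x$ be a frontier variable that is missing from some body atom. Let $\alpha$ be that atom with all variables replaced by a fresh name $a$. Choose a head atom containing $x$. Let $F(y)$ be this atom with $x$ replaced by $y$ and its other variables existentially quantified. With fresh predicates $E$ and $\mathit{Cl}$, let $\Phi$ be
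$$\Box_P\big(E(a)\to(\alpha\lor\bigcirc_F\alpha)\big)\ \to\ \exists y_1,y_2,y_3.\big(\mathit{Cl}(y_1,y_2,y_3)\land F(y_1)\land F(y_2)\land F(y_3)\big).$$

Given a 3-CNF formula, list the literals over its variables as $l_0,\dots,l_n$, with $l_{2j}$ and $l_{2j+1}$ complementary. We use them as fresh names. The ABox $\mathcal A_i$ contains all other body atoms, with $x$ replaced by $l_i$ and the remaining variables by $a$. It also contains $E(a)$ if $i$ is even. Finally, $\mathcal A_n$ contains a $\mathit{Cl}$-fact for each clause.

In any model, $\alpha$ at time $i\le n$ implies $F(l_i)$ at all times. In a countermodel, $F$ therefore holds for at least one literal of each complementary pair, and never for all literals of a clause. Making one such literal of each pair false gives a satisfying assignment.

Conversely, given a satisfying assignment, add $\alpha$ at the time points of the false literals and fire the rule. Then $F$ holds exactly for the false literals, and we obtain a countermodel. ∎

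### 7.2 Disjunctive Frontier-Guarded Rules

A rule is *frontier-guarded* [6] if its frontier is empty or is contained in *some* body atom, the guard. In a *disjunctive* rule, the head is a disjunction of existentially quantified conjunctions. With $\top$ and $\bot$ treated as in Section 2.2, disjunctive frontier-guarded rules express $\mathcal{ALCHI}$ ontologies in normal form. The next theorem thus extends the coNP bound of [13, 22]. Without time, the bound is known from [7].

**Theorem 7.2.** *For disjunctive frontier-guarded rules, TCQ entailment is in coNP in data complexity, even with rigid predicates.*

*Proof.* Following [5], guess worlds $W_0,\dots,W_n$ and a set $\mathcal W$ of worlds. Check with $\mathfrak B$ that some continuation by worlds from $\mathcal W$ falsifies $\Phi$ at $n$. Append one index $i$, with $\mathcal A_i=\emptyset$, for each world $W_i$ in $\mathcal W$. It remains to verify in NP that there are models $J_i\supseteq\mathcal A_i$ of $\mathcal O$, all with the same rigid facts, such that $W_i$ is the set of CQs of $\mathcal Q$ true in $J_i$.

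Let $r$ be the maximal arity, and let $B$ range over the sets of at most $r$ names of $\mathfrak A$ outside $C$. Define $\mathcal P(B)$ like $\mathcal P$, but with $B\cup C$ in place of $C$, and include all facts over $B\cup C$. Let $\mathrm{tp}_B(I)$ be the set of CQs in $\mathcal P(B)$ that hold in $I$. Call a set $\Sigma$ of subsets of $\mathcal P(B)$ *realizable* if there are models $I^\sigma$ of $\mathcal O$, for $\sigma\in\Sigma$, with the same rigid facts and with $\mathrm{tp}_B(I^\sigma)=\sigma$. Up to renaming $B$, the realizable sets form a finite table that depends only on $Q$.

Guess sets $\sigma_{B,i}\subseteq\mathcal P(B)$ for all $B$ and $i$. Let $Z_i$ be the union of all CQs in $\bigcup_B\sigma_{B,i}$, with their variables replaced by distinct nulls. Check in polynomial time that:

1. for each $B$, the set of all $\sigma_{B,i}$ is realizable;
2. each fact of $\mathcal A_i$ belongs to some $\sigma_{B,i}$, and $\sigma_{\emptyset,i}\cap\mathcal Q=W_i$;
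3. $\mathrm{tp}_B(Z_i)\subseteq\sigma_{B,i}$ for all $B$ and $i$.

If the models $J_i$ exist, then the guess $\sigma_{B,i}=\mathrm{tp}_B(J_i)$ passes these checks; the last one holds because $Z_i\to J_i$.

Conversely, suppose that the checks succeed. For each $B$, choose realizing models, and let $I_{B,i}$ be the one for $\sigma_{B,i}$. We may assume that their names lie in $B\cup C$, and that different sets $B$ use disjoint nulls. The interpretations $J_i=\bigcup_BI_{B,i}$ then have the same rigid facts.

We claim that $\mathrm{tp}_B(J_i)=\sigma_{B,i}$. The inclusion from right to left is clear. For the other, take a match in $J_i$ of some $p\in\mathcal P(B)$, and replace the variables mapped to names by their images. As in Lemma 3.3, $p$ splits into variable-disjoint parts, each of which holds in some $I_{B',i}$ and so belongs to $\sigma_{B',i}$. Hence $p$ holds in $Z_i$, and check 3 proves the claim. By check 2, $J_i$ contains $\mathcal A_i$ and has the world $W_i$.

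Finally, let $h$ match a rule body in $J_i$. Choose a summand $I=I_{B,i}$ containing the image of the guard, or any summand if the frontier is empty. Let $\beta'$ consist of the body atoms that are not mapped into $I$. Nulls of $I$ occur in no other summand, so any variable of $\beta'$ that is mapped to a term of $I$ is mapped into $B\cup C$. Replacing these variables by their images turns $\beta'$ into a CQ in $\mathrm{tp}_B(J_i)=\mathrm{tp}_B(I)$. Combine a match of this CQ in $I$ with $h$ on the other body atoms. This is a match of the body in $I$ that agrees with $h$ on the frontier. So the head holds in $I$, and hence in $J_i$. ∎

Theorems 6.2, 7.1 and 7.2, together with the lower bound for the empty ontology in [13], give a dichotomy.

**Corollary 7.3.** *Let $\mathcal R$ be a class of non-disjunctive frontier-guarded rules that is closed under variants. In data complexity, TCQ entailment for ontologies over $\mathcal R$ is ALogTime-complete if all rules in $\mathcal R$ are frontier-linear, and coNP-complete otherwise.*

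## 8 Conclusions

The low data complexity of TCQs in $\textit{DL-Lite}^{\mathcal H}_{horn}$ comes from one syntactic property: every body atom contains the whole frontier. This property suffices at every arity, and among classes of rules closed under variants it is necessary unless P = NP. Under it, each query has the complexity of a computable finite family of regular languages. This settles which queries, and which sets of temporal operators, admit first-order rewritings.

Some questions remain open. We have not determined the combined complexity for unbounded width, and we have not treated equality or number restrictions. Lemma 5.4 also relies on data that may use all predicates, so deciding rewritability over a restricted data signature needs a further argument.
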